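\documentclass[a4paper,12pt,reqno]{amsart}

\usepackage{amssymb,tikz}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\ci{\!\perp\!}
\def\nci{\!\not\perp\!}
\def\ra{\rightarrow}
\def\la{\leftarrow}
\def\arc{\rightsquigarrow}
\def\h{\widehat}

\begin{document}

\title[]{Every UDAG Is a Chain Graph with Three Variables per Node}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
UDAGs represent more independence models than Lauritzen-Wermuth-Frydenberg chain graphs do. We show that the difference disappears when a node may stand for several variables. Specifically, the nodes of any UDAG can be split into three parts each, so that one chain graph over the parts represents exactly the same separations between the original nodes. We also prove that two parts per node are not always enough. The construction implies that every UDAG has a faithful strictly positive distribution with eight states per variable. Finally, we characterize the UDAGs that arise in the same way from a directed acyclic graph.
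\end{abstract}

\maketitle

\section{INTRODUCTION}

\citet{Pena2017} introduced UDAGs, which are graphs with directed and undirected edges where only directed cycles are excluded. They are read with the separation criterion of Lauritzen-Wermuth-Frydenberg chain graphs (LWF CGs). He showed that the new semi-directed cycles matter, by giving a UDAG that is Markov equivalent to no LWF CG. That comparison keeps the variables fixed. However, a node often stands for several measurements. In this work, we ask whether UDAGs can represent anything that cannot be obtained by grouping the variables of an LWF CG and, if they cannot, how large the groups must be.

We prove that groups of three variables always suffice, whatever the number and arrangement of the cycles (Theorem \ref{the:three}), and that groups of two do not (Theorem \ref{the:two}). No hidden variables, selection variables or deterministic relations are involved. We also determine when the LWF CG can be taken to be a directed acyclic graph (DAG), if larger groups are allowed (Theorem \ref{the:dag}). This is so for every undirected graph (UG), and the only obstruction is one that already occurs in LWF CGs.

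Graphs over groups of variables have been studied by \citet{Parviainen2017}, \citet{Anand2023} and \citet{Wahl2024}, and it is well known that grouping can create cycles. The closest result to ours is due to \citet[Theorem 4 and Example 4]{Yvernes2025}. They consider the acyclic graphs with directed and bidirected edges that have a given quotient. They show that if a separation between groups fails in one of them, then it fails in one with groups of size at most three, and that three is tight. Their graph is chosen anew for each separation, and it has no undirected edges. We need a single graph that is correct for all the separations at once. Moreover, our lower bound holds for all LWF CGs, whatever their quotient. When nodes cannot be split, \citet{Meek2026} characterize the mixed graphs that are equivalent to an acyclic one. Finally, faithful discrete distributions with prescribed state spaces exist for DAGs \citep{Meek1995} and LWF CGs \citep{Pena2009}. Theorem \ref{the:eight} extends this to UDAGs whenever every variable has at least eight states. We know of no previous bound for UDAGs that is independent of the graph.

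Section \ref{sec:preliminaries} fixes the notation. Section \ref{sec:three} gives the construction with three parts, and Section \ref{sec:two} proves that it is optimal. Section \ref{sec:causal} deals with DAGs and the causal reading of the results. Section \ref{sec:discussion} lists some open questions.

\section{PRELIMINARIES}\label{sec:preliminaries}

Our graphs are finite, have directed and undirected edges, and have no edge from a node to itself. A route may repeat nodes, whereas a path may not. A route is descending if each of its steps is of the form $A \ra B$ or $A - B$. If there is a descending route from $A$ to $B$, possibly of length zero, then $A$ is an ancestor of $B$ and $B$ descends from $A$. The ancestors of a set $X$ form the set $an(X) \supseteq X$, and $X$ is ancestral if $an(X)=X$. A semi-directed cycle is a closed descending route with some directed edge. A UDAG is a graph without directed cycles, and an LWF CG is a graph without semi-directed cycles.

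A \emph{component} is a maximal set of nodes connected by undirected edges. Its parents are the nodes $A$ such that $A \ra B$ for some $B$ in it. A \emph{strong component} is a maximal set of nodes that are ancestors of each other. A section of a route is a maximal undirected subroute, possibly a single node. It is a collider section if it occurs as $A \ra B - \cdots - B' \la A'$.

The moral graph $G^m$ is the UG where two nodes are adjacent if they are adjacent in $G$ or are parents of the same component. Let $G_W$ denote the subgraph induced by $W$. Given disjoint sets $X,Y,Z$, the separation $X \ci_G Y | Z$ holds if $Z$ meets every path between $X$ and $Y$ in $(G_{an(X \cup Y \cup Z)})^m$. In particular, $X \ci_G Y | \emptyset$ holds if and only if $an(X) \cap an(Y)=\emptyset$. Moreover, for distinct nodes $A,B$ of an ancestral set $W$,
\begin{equation}\label{eq:pair}
A \nci_G B \,|\, W \setminus \{A,B\} \quad \Longleftrightarrow \quad A - B \text{ is in } (G_W)^m.
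\end{equation}
A distribution is faithful to $G$ if its conditional independences are exactly the separations of $G$.

Let $G$ be a graph over $V$. Let $H$ be a graph whose nodes are partitioned into non-empty sets $\h A$ with $A \in V$. The nodes in $\h A$ are the \emph{parts} of $A$. We write $\h X = \bigcup_{A \in X} \h A$, and say that the nodes in $\h X$ lie \emph{over} $X$. We call $H$ a \emph{refinement} of $G$ if
\[
X \ci_G Y | Z \quad \Longleftrightarrow \quad \h X \ci_H \h Y | \h Z
\]
for all disjoint $X,Y,Z \subseteq V$. Its \emph{width} is $\max_A |\h A|$. Thus, a refinement of width one is a Markov equivalent graph.

\begin{lemma}\label{lem:project}
(a) If $H$ refines $G$, then two distinct nodes are adjacent in $G^m$ if and only if they have parts that are adjacent in $H^m$.

(b) Assume that, for every ancestral set $W$ of $G$, the set $\h W$ is ancestral in $H$ and every edge of $(H_{\h W})^m$ lies over a node or an edge of $(G_W)^m$. Then, $X \ci_G Y | Z$ implies $\h X \ci_H \h Y | \h Z$.
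\end{lemma}

\begin{proof}
For (a), condition on all the other nodes. For (b), let $W=an_G(X \cup Y \cup Z)$. A path that violates the separation in $H$ is a path in $(H_{\h W})^m$. So, it projects to a route between $X$ and $Y$ in $(G_W)^m$ that avoids $Z$.
\end{proof}

\section{CHAIN GRAPH REFINEMENT}\label{sec:three}

Unrolling feedback into layers is a familiar device for time series. The point of the construction below is that the number of layers does not grow with the graph.

Call a directed edge of $G$ \emph{internal} if its ends are in the same strong component, and \emph{external} otherwise. Choose a root $R_C$ in each strong component $C$. Let $G'$ be a graph over $V$ that has all the undirected edges of $G$, some of the internal edges and no external edge, and such that
\begin{itemize}
\item[(P1)] $G'$ has no semi-directed cycle,
\item[(P2)] every node in $C$ is an ancestor of $R_C$ in $G'$, and
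\item[(P3)] $B \in an_{G'}(A)$ for every internal edge $A \ra B$ that is not in $G'$.
\end{itemize}
Such a graph exists. For each component in $C$ that does not contain $R_C$, take a descending route from it to $R_C$ with the fewest directed edges, and keep the first of these edges. That minimum drops by one along each kept edge, which gives (P1) and (P2). Then, add internal edges for as long as (P1) can be preserved, which gives (P3).

Now, let $H$ have the nodes $A^1, A^2, A^3$ for each $A \in V$. We refer to the nodes with superscript $i$ as layer $i$. The edges of $H$ are as follows.
\begin{itemize}
\item Layers 1 and 3 are copies of $G'$.
\item $A^2 - B^2$ if $A$ and $B$ are adjacent in $G$ and belong to the same strong component.
\item $R_C^1 \ra R_C^2$ for each strong component $C$.
\item $A^1 \ra B^3 \la A^2$ for each directed edge $A \ra B$ of $G$.
\item $A^1 \ra B^1 \la A^2$ for each external edge $A \ra B$ of $G$.
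\end{itemize}
Intuitively, layer 1 carries whatever enters a strong component to its root, and layer 2 spreads it from there. Layer 3 has colliders that reconnect the other two layers when conditioning cuts the way to the root.

\begin{theorem}\label{the:three}
Every UDAG $G$ has a refinement of width three that is an LWF CG, namely the graph $H$ above. This remains true if $G$ is allowed to have directed cycles.
\end{theorem}

\begin{proof}
Every descending route of $H$ goes from a part of a node to a part of one of its descendants. So, a semi-directed cycle of $H$ would lie over one strong component. There, no edge leads to a lower layer. The cycle would thus stay in one layer, which is impossible by (P1). Therefore, $H$ is an LWF CG.

For the same reason, $\h W$ is ancestral whenever $W$ is. A component of $H$ in layer 2 has a single parent. A component in layer 1 or 3 is a copy of a component of $G$, and its parents lie over the parents of the latter. By Lemma \ref{lem:project}(b), every separation of $G$ holds in $H$.

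Conversely, assume that $X \nci_G Y | Z$. Let
\[
W = an_G(X \cup Y \cup Z), \quad W' = an_H(\h X \cup \h Y \cup \h Z), \quad N = an_{G'}(Z).
\]
Clearly, $A^3 \in W'$ for all $A \in N$. Moreover, $A^1, A^2 \in W'$ for all $A \in W$. To see it, assume that $A^2 \in W'$, and let $C$ be the strong component of $A$. Then, $W'$ contains the whole of layer 2 over $C$ and, by (P2), the whole of layer 1 over $C$. Hence, it contains $B^2$ for every external edge from a node $B$ into $C$. Therefore, $\{A : A^2 \in W'\}$ is an ancestral set that contains $X \cup Y \cup Z$, and the claim follows.

Write $x \sim y$ if $x$ and $y$ are connected in $(H_{W'})^m$ by a route that avoids $\h Z$. We need two facts.

(i) \emph{If $A \in W \setminus N$, then $A^1 \sim A^2$.} By (P2), $G'$ has a descending route from $A$ to its root. This route avoids $Z$ because $A \notin N$. Follow it in layer 1, change layers at the root, and follow it back in layer 2.

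(ii) \emph{If $A \ra B$ is in $G_W$ and $A \notin Z$, then $A^1 \sim A^2$.} If the edge is external, then $A^1$ and $A^2$ have the common child $B^1 \in W'$. If $B \in N$, then they have the common child $B^3 \in W'$. If $A \notin N$, then (i) applies. In the remaining case, the edge is internal, $A \in N$ and $B \notin N$. Then, $B \notin an_{G'}(A)$, and so the edge is in $G'$ by (P3). Hence, $A^1 \sim B^1 \sim B^2 \sim A^2$ by (i).

Take a path between $X$ and $Y$ in $(G_W)^m$ that avoids $Z$. Replace each of its edges with an edge of $G$ if there is one, and otherwise with a route $A \ra B - \cdots - B' \la A'$. This gives a route $\rho$ in $G_W$ whose non-collider sections avoid $Z$. At most one directed edge of $\rho$ points to each non-collider section. Copy the section to layer 1 if there is such an edge and it is external, and to layer 2 otherwise. It remains to connect the copies of consecutive non-collider sections. Consider the following cases.
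\begin{itemize}
\item[(1.)] The sections are joined by an edge $A \ra B$. Then, $A^1 \sim A^2$ by (ii). The chosen copy of $B$ is adjacent to $A^1$ if the edge is external, and to $A^2$ if it is internal.
\item[(2.)] The sections are joined by $A \ra B - \cdots - B' \la A'$. Then, $A^1 \sim A^2$ and $A'^1 \sim A'^2$ by (ii). If $B \in N$, then $A^1$ and $A'^1$ are parents of the component of $B^3 \in W'$, and so $A^1 \sim A'^1$. Otherwise, the collider section avoids $N$. Then, (i) and the adjacencies in case (1.) give $A^1 \sim B^1 \sim B'^1 \sim A'^1$.
\end{itemize}
Consequently, $\h X \nci_H \h Y | \h Z$.
\end{proof}

Note that $H$ has at most five edges per edge of $G$, plus one per strong component.

\subsection{FAITHFUL DISTRIBUTIONS}

\begin{theorem}\label{the:eight}
Given a UDAG $G$ and integers $n_A \geq 8$ for $A \in V$, there is a strictly positive distribution that is faithful to $G$ and where each variable $A$ has $n_A$ states.
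\end{theorem}

\begin{proof}
Every LWF CG has a faithful strictly positive distribution over binary variables \citep{Pena2009}. Apply this to the graph in Theorem \ref{the:three}, and let $A=(A^1,A^2,A^3)$. This settles the case $n_A=8$. To obtain more states, split one state of $A$ uniformly at random, independently of everything else. This multiplies every marginal that involves $A$ by the same positive function of $A$. So, it affects none of the identities $p(x,y,z)p(z)=p(x,z)p(y,z)$.
\end{proof}

\section{OPTIMALITY}\label{sec:two}

\begin{theorem}\label{the:two}
There is a UDAG that is refined by no LWF CG of width at most two.
\end{theorem}

The proof takes up this section. The idea is that, with only two parts, certain nodes must use one to send dependence out and the other to receive it. We then show that the receiving parts of three consecutive nodes cannot be ordered.

\subsection{THE UDAG}

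We start with an auxiliary directed graph, whose nodes we call \emph{hubs} and whose edges we write as $\arc$. It has
\begin{itemize}
\item a hub $O$, and four hubs $P$ with $O \arc P \arc O$,
\item for each $P$, three \emph{loops} $P \arc J_1 \arc J_2 \arc J_3 \arc P$, and
\item for each loop and $i=1,2$, three \emph{returns} $J_{i+1} \arc E \arc E' \arc J_i$.
\end{itemize}
Each loop has its own hubs $J_1,J_2,J_3$, and each return has its own hubs $E,E'$. See Figure \ref{fig:hubs}. By the hubs of a loop we mean $J_1,J_2,J_3$ and the hubs of its returns. An \emph{arm} consists of a hub $P$ and the hubs of its loops. Let $n$ be the total number of hubs.

\begin{figure}
\centering
\begin{tikzpicture}[inner sep=1mm]
\node at (-2,0) (O) {$O$};
\node at (0,0) (P) {$P$};
\node at (2,0) (J1) {$J_1$};
\node at (5,0) (J2) {$J_2$};
\node at (8,0) (J3) {$J_3$};
\node at (4.2,-1.2) (E1) {$E$};
\node at (2.8,-1.2) (F1) {$E'$};
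\node at (7.2,-1.2) (E2) {$E$};
\node at (5.8,-1.2) (F2) {$E'$};
\path[->] (O) edge [bend left] (P) (P) edge [bend left] (O);
\path[->] (P) edge (J1) (J1) edge (J2) (J2) edge (J3);
\path[->] (J3) edge [bend right=20] (P);
\path[->] (J2) edge (E1) (E1) edge (F1) (F1) edge (J1);
\path[->] (J3) edge (E2) (E2) edge (F2) (F2) edge (J2);
\end{tikzpicture}
\caption{One loop of one arm, with two of its six returns.}\label{fig:hubs}
\end{figure}

The graph $G$ contains the hubs. For each hub $F$, it also contains \emph{leaves} $L_{F,0}, \ldots, L_{F,2n+1}$ and \emph{sources} $A_{F,1}, \ldots, A_{F,2n+1}$, with the edges
\[
F - L_{F,j} \ \ (j \geq 0), \qquad A_{F,j} \ra L_{F,j} \ \ (j \geq 1), \qquad F' \ra L_{F,0} \ \ (F' \arc F).
\]
Leaves have no children, and so $G$ is a UDAG. Any two sources are separated given $\emptyset$. Every node is an ancestor of every hub. So, a separation that involves a hub holds if and only if it holds in $G^m$.

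Let $S(F)$ be the set of leaves and sources of $F$. Given $Q \subseteq V$, let $\partial Q$ be the set of nodes outside $Q$ that are adjacent to $Q$ in $G^m$. Two sets are \emph{apart} if they are disjoint and $G^m$ has no edge between them. All the boundaries below follow from two facts: $\partial S(F) = \{F\} \cup \{F' : F' \arc F\}$, and two hubs are adjacent in $G^m$ if and only if both have an edge $\arc$ to the same hub.

\subsection{EARLY AND LATE PARTS}

Assume from now on that $H$ is an LWF CG of width at most two that refines $G$. Ancestors and components refer to $H$. Write $x \preceq y$ if $y$ descends from $x$, and $x \prec y$ if it does so by a route with a directed edge. Note that $x \prec y$ excludes $y \preceq x$.

The sets $an(\h A)$ for different sources $A$ are disjoint, and the hubs have at most $2n$ parts in total. So, each hub $F$ has a source $A_F$ such that
\[
U_F = an(\h A_F)
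\]
contains no part of a hub. Let $L_F$ be the child of $A_F$ in $G$. As $\partial \{A_F,L_F\}$ consists of hubs and other sources, Lemma \ref{lem:project}(a) implies that $U_F$ lies over $\{A_F, L_F\}$. Moreover, $A_F$ is not separated from any hub given $\emptyset$. Thus, \emph{every hub has a part that descends from some node in $U_F$}.

We say that $Q \subseteq V$ \emph{feeds} a node $x$ of $H$ if the component of $x$ has a parent in $\h Q$. We will use the following observations repeatedly.
\begin{itemize}
\item[(O1)] If $Q$ feeds $x$, then all the parents of the component of $x$ lie over $Q \cup \partial Q$. So, sets that are apart cannot feed the same node.
\item[(O2)] Consider a descending route that starts in $\h Q$ and whose first node outside $\h Q$ is $x$. Then, $x$ lies over $\partial Q$. If the route starts with a directed edge, or starts in some $U_F \subseteq \h Q$, then $Q$ feeds $x$.
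\item[(O3)] If $Q$ feeds $x$ and $S(F) \cap Q = \emptyset$, then every descending route from $U_F$ to $x$ has a node $y \prec x$ over $\partial Q$.
\end{itemize}
Here, (O1) and the first claim in (O2) follow from Lemma \ref{lem:project}(a). For the rest of (O2), note that $U_F$ is ancestral and so it can only be left by a directed edge. The last directed edge before $x$ then has its tail in $\h Q$. For (O3), note that $x \notin U_F$ because $x$ has an ancestor in $\h Q$. So, the route has a last directed edge, whose tail lies over $Q \cup \partial Q$. The route must visit a node over $\partial Q$ no later than this tail.

\begin{lemma}\label{lem:own}
For every hub $F$, the set $S(F)$ feeds some part of $F$.
\end{lemma}

\begin{proof}
Assume the contrary. Let $A=A_F$, $L=L_F$ and $W=an(\h V \setminus \h L)$. First, every $z \in W \setminus U_F$ over $\{A,L,F\}$ is in the component of a part of $F$. Indeed, $z$ is not over $A$. If $z$ is over $L$, then some descending route from $z$ leaves $\h L$. It does so at a part of $F$, because $\partial \{L\}=\{A,F\}$ and $z \notin U_F$. By our assumption, the route is undirected up to that point.

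Since $A \nci_G F | V \setminus \{A,L,F\}$, the graph $(H_W)^m$ has a path from $\h A$ to $\h F$ over $\{A,L,F\}$. This path has an edge $x - y$ with $x \in U_F$ and $y \notin U_F$. As $U_F$ is ancestral, there are two cases. In the first, $x \ra y$ is in $H$, and we let $z=y$. In the second, $x$ and $y$ are parents of a component contained in $W \setminus U_F$. One of them lies over $L$, because $A$ and $F$ are not adjacent in $G^m$, and we let $z$ be a child of it in that component. In both cases, $z \in W \setminus U_F$ lies over $\{A,L,F\}$, and $x$ is a parent of its component. So, $S(F)$ feeds a part of $F$, which is a contradiction.
\end{proof}

\begin{lemma}\label{lem:late}
There are an arm, a part $P^-$ of its hub $P$, and a hub $F^*$ in another arm such that $P^-$ descends from $U_F$ for every hub $F$ of the former arm, but not from $U_{F^*}$.
\end{lemma}

\begin{proof}
For each arm, let $Q_P$ consist of its hubs other than $P$ and the sets $S(F)$ of all its hubs. Then, $\partial Q_P = \{O,P\}$. The four sets $Q_P$ are pairwise apart, and so two of them feed no part of $O$. Consider only these two arms.

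Number the components of $H$ in a topological order. For each hub $F$ in the arm of $P$, let $x_F$ be a part of $P$ with the least number among those that descend from $U_F$. By (O2), a descending route from $U_F$ can only leave $\h Q_P$ at a part of $P$ that $Q_P$ feeds. Hence, $Q_P$ feeds $x_F$, and no descendant of $U_F$ outside $\h Q_P$ has a smaller number than $x_F$.

Choose $F^*$ in the two arms so that $x_{F^*}$ has the largest number. Let $F$ be in the other arm, and let $P$ be the hub of that arm. By (O1), $x_F$ and $x_{F^*}$ are in different components. So, $x_F$ has a smaller number, and it does not descend from $U_{F^*}$. However, some part of $P$ does. Therefore, $x_F$ is the same part of $P$ for all such $F$.
\end{proof}

From now on, we work in the arm given by the lemma. A node of $H$ is \emph{late} if it descends from $U_{F^*}$, and \emph{early} otherwise. Ancestors of early nodes are early, and so are the nodes in $U_F$ for $F \neq F^*$. Every hub $F$ has a late part. If it also has an early part, then both are unique, and we denote the early one by $F^-$ and the late one by $F^+$.

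\begin{lemma}\label{lem:region}
Let $Q$ be disjoint from $S(F^*)$, with $\partial Q = \{T,R\}$ for two hubs $T$ and $R$. Let $F$ be a hub with $T \arc F$ and $S(F) \subseteq Q$. Assume that $T$ has an early part that descends from $U_F$, and that $Q$ feeds no part of $T$. Then, $R$ has an early part and the following hold.
\begin{itemize}
\item[(a)] Let $I = U_F \cup an(R^-)$, and let $B$ be a set of nodes of $H$ with $B \cap \h Q \subseteq I$. If $(H_{an(B)})^m$ has a path from $I$ to $\h T$ whose nodes but the last are in $\h Q$, then $R^+ \in an(B)$.
\item[(b)] $Q$ feeds $R^+$, and $T^+ \prec R^+$.
\end{itemize}
\end{lemma}

\begin{proof}
By (O2), a descending route from $U_F$ to $T^-$ leaves $\h Q$ at a node that $Q$ feeds. This node must be an early part $R^- \preceq T^-$ of $R$. The set $I$ is ancestral and its nodes are early. It does not contain $T^-$ because, otherwise, $T^-$ is in the component of $R^-$ and $Q$ feeds it. So, $I \cap \h T = \emptyset$.

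The path in (a) thus has an edge $x - y$ with $x \in I \cap \h Q$ and $y \notin I$. Since $I$ is ancestral, $x$ has a child $z \in an(B) \setminus I$: Either $z=y$, or $z$ is in a component of which $x$ and $y$ are parents. Extend $x \ra z$ to a descending route that ends in $B$. Its nodes from $z$ on are outside $I$, and so it ends outside $\h Q$. Its first node outside $\h Q$ is fed by $Q$, lies over $\{T,R\}$, and is not in $I$. So, it is $R^+$. This proves (a), and also that $Q$ feeds $R^+$ whenever a path as in (a) exists.

Such a path exists for $B = \h A_F \cup \h T \cup \h R$, because $A_F$ and $T$ are adjacent in $G^m$ and thus $A_F \nci_G T | R$. So, $Q$ feeds $R^+$. Finally, (O3) applied to $U_{F^*}$ gives a late node $y \prec R^+$ over $\{T,R\}$, which must be $T^+$.
\end{proof}

\subsection{THE ORDER OF THE LATE PARTS}

For each loop of $P$, consider the set of its hubs other than $J_3$ together with the sets $S(F)$ of all its hubs. These three sets are pairwise apart. So, one of them, say $Q$, feeds no part of $P$. Fix this loop, and note that $\partial Q = \{P,J_3\}$. By Lemma \ref{lem:region} with $F=J_1$, the hub $J_3$ has an early part and $Q$ feeds $J_3^+$. Moreover, by Lemma \ref{lem:late} and (O2), each hub $F$ of the loop has a descending route $\pi_F$ from $U_F$ to $J_3^-$ whose other nodes are in $\h Q$.

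Let $Q_i$ consist of $S(J_i)$ and of $\{E,E'\} \cup S(E) \cup S(E')$ for all the returns that end at $J_i$. Then, $Q = Q_1 \cup Q_2 \cup Q_3 \cup \{J_1,J_2\}$, the sets $Q_i$ are pairwise apart, $Q_3=S(J_3)$, and
\[
\partial Q_1 = \{P,J_1,J_2\}, \quad \partial Q_2 = \{J_1,J_2,J_3\}, \quad \partial Q_3 = \{J_2,J_3\}.
\]

\begin{lemma}\label{lem:return}
Let $i \in \{1,2\}$ and $T=J_{i+1}$. Assume that $T$ has an early part that descends from $U_E$ for every return $T \arc E \arc E' \arc J_i$, and that $J_3^+ \preceq T^+$. Then, $T^+ \prec x$ for some part $x$ of $J_i$.
\end{lemma}

\begin{proof}
For each return from $T$, let $Q_E = S(E) \cup \{E\} \cup S(E')$, so that $\partial Q_E = \{T,E'\}$. Call the return \emph{free} if $Q_E$ feeds no part of $T$. The three sets $Q_E$ are pairwise apart, and so some return is free. For a free return, Lemma \ref{lem:region} applies with $F=E$ to both $S(E)$ and $Q_E$. Hence, $Q_E$ feeds $E^+$ and $E'^+$, and we have that $T^+ \prec E^+$ and $T^+ \prec E'^+$. Moreover, $E^- \preceq E'^-$, because a descending route from $U_E$ to $T^-$ leaves $\h{S(E)}$ before it leaves $\h Q_E$.

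Let $\Delta$ be the set of descendants of the nodes $E^+$ and $E'^+$ of the free returns. Then, $T^+ \prec x$ for all $x \in \Delta$, and so it suffices to show that $\Delta$ meets $\h J_i$. Each $x \in \Delta$ is the end of a descending route that starts with a directed edge from $\h Q_E$ for some free return, and whose remaining nodes are in $\Delta$. Call it a $\Delta$-route. We first show that $\Delta$ avoids three kinds of nodes.

(i) \emph{$\Delta$ has no node over $T$ or $A_{J_i}$.} This is because its nodes are late and differ from $T^+$.

(ii) \emph{$\Delta$ has no node over $P$.} A $\Delta$-route to $\h P$ leaves $\h Q$ at a late node that $Q$ feeds, which must be $J_3^+$. Then, $T^+ \prec J_3^+$, contrary to the assumption.

(iii) \emph{$\Delta$ has no node over the hub $E$ of a return that is not free.} Let $E_0$ be the first hub of a free return, and let $Q' = Q_E \cup \{E'\}$. Consider a $\Delta$-route, or a descending route from $U_{F^*}$ or $U_{E_0}$, that reaches $\h{Q'}$ without previously visiting $\h T$. Its first node in $\h{Q'}$ is a part of $E'$. This node is fed by $V \setminus Q'$ by (O2), and thus it is not fed by $S(E')$ by (O1). By Lemma \ref{lem:own}, $E'$ has at most one such part. So, all these routes enter $\h{Q'}$ at the same node $e$.

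Now, let $t$ be a part of $T$ that $Q_E$ feeds. Take a descending path to $t$ from $U_{F^*}$ if $t$ is late, and from $U_{E_0}$ if $t$ is early. Its nodes are all late or all early, and so it visits $\h T$ only at its end. By (O3), it visits a part of $E'$. Therefore, $e \preceq t$, and thus $e \notin \Delta$ by (i). However, a $\Delta$-route to $\h E$ would avoid $\h T$ and so it would pass through $e$. This proves (iii).

Let $Z$ consist of $P$, $J_i$, and the hubs $E$ of the returns from $T$ that are not free. Let $A=A_{J_i}$ and $B = \h A \cup \h T \cup \h Z$. A free return gives the path $A - E' - L_{E',0} - E - L_{E,0} - T$ in $G^m$, and so $A \nci_G T | Z$. Hence, $(H_{an(B)})^m$ has a path from $\h A$ to $\h T$ that avoids $\h Z$. Stop it at its first node in $\h T$. Until then, it lies over $Q_1$ if $i=1$, and over $Q_1 \cup \{J_1\} \cup Q_2$ if $i=2$, because the boundary of that set is in $Z \cup \{T\}$. The nodes of that set that are adjacent to $T$ in $G^m$ belong to the sets $S(E)$ of the returns from $T$. Since $\partial S(E)=\{T,E\}$, the path ends by going from a part of some $E$ to $\h T$ through $\h{S(E)}$. This return is free, because $E \notin Z$.

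If that part is $E^+$, then $E^+ \in an(B)$. If it is $E^-$, then $E'^+ \in an(B)$ by Lemma \ref{lem:region}(a) applied to $Q_E$. In either case, $\Delta$ meets $B$. By (i)--(iii), it does so in $\h J_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:two}]
First, $J_2$ has an early part. Otherwise, the routes $\pi_{J_3}$ and $\pi_{J_2}$ stay over $Q_3$ and over $Q_1 \cup \{J_1\} \cup Q_2$, respectively, until they reach $J_3^-$. Then, these two sets feed $J_3^-$, although they are apart. Thus, Lemma \ref{lem:return} with $i=2$ gives $J_3^+ \prec J_2^+$.

Next, $Q_3$ does not feed $J_3^+$ because, otherwise, (O3) gives $J_2^+ \prec J_3^+$. So, $Q_3$ feeds $J_3^-$ by Lemma \ref{lem:own}. By (O3), every route $\pi_F$ with $F \neq J_3$ then passes through $J_2^-$. It follows that $J_1$ has an early part. Otherwise, $\pi_{J_1}$ and $\pi_{J_2}$ stay over $Q_1$ and $Q_2$, respectively, until they reach $J_2^-$, and both sets feed $J_2^-$. Thus, Lemma \ref{lem:return} applies with $i=1$, and we conclude that
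\begin{equation}\label{eq:order}
J_3^+ \prec J_2^+ \prec J_1^+.
\end{equation}

Finally, let $\Gamma$ be the component of $J_3^+$. Its nodes are late, and so none of them is over $J_1$ or $J_2$ by (\ref{eq:order}). None is over $P$ either, because $Q$ feeds them. Since $\Gamma$ is connected, it has no node over $Q_1 \cup \partial Q_1$, and thus no parent over $Q_1$. Therefore, $Q \setminus Q_1$ feeds $J_3^+$. Since $P \notin \partial (Q \setminus Q_1)$, (O1) shows that all the parents of $\Gamma$ lie over $Q_2 \cup Q_3 \cup \{J_1,J_2,J_3\}$. A descending route from $U_{F^*}$ to $J_3^+$ passes through one of these parents. As $\partial(Q_2 \cup Q_3) = \{J_1,J_2,J_3\}$, it visits some $J_j^+$ no later than that. Hence, $J_j^+ \prec J_3^+$, which contradicts (\ref{eq:order}) or the acyclicity of $H$.
\end{proof}

\section{CAUSAL INTERPRETATION}\label{sec:causal}

\citet{Lauritzen2002} interpret an LWF CG as a system whose components reach equilibrium one after another. \citet{Pena2017} argues that this extends approximately to UDAGs under additive noise. Theorem \ref{the:three} gives an exact statement at the level of independence models: The separations of any UDAG are those of such a system whose variables are recorded in triples.

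One may ask whether the equilibria are needed at all, i.e. whether the refinement can be a DAG. Sometimes it can. For instance, the undirected cycle $A - B - C - D - A$ is Markov equivalent to no DAG, but it is refined by
\[
A^1 \ra B^1 \ra C^1 \ra D^1 \ra A^2 \ra B^2.
\]
The following theorem gives the general answer.

\begin{theorem}\label{the:dag}
A UDAG $G$ is refined by some DAG if and only if the following holds for every strong component $C$ that contains no directed edge: Any two parents of $C$ have a common child in $C$ or are adjacent in $(G_{an(C) \setminus C})^m$. This remains true if $G$ is allowed to have directed cycles.
\end{theorem}

\begin{proof}
Let $M_C = (G_{an(C)})^m$, and note that $an(C) \setminus C$ is ancestral.

To prove the only if part, let the DAG $H$ refine $G$. We use the fact that a separation given $Z$ fails in a DAG if and only if the two sets are joined by a $Z$-active route, i.e. one whose colliders are in $Z$ and whose other nodes are not \citep[Theorem 1]{Pena2017}. Let $C$ be as in the theorem and $W=an(C)$. Let $A$ and $B$ be parents of $C$ that are not adjacent in $(G_{W \setminus C})^m$. They are adjacent in $M_C$. So, by (\ref{eq:pair}), $H$ has a route from $\h A$ to $\h B$ that is active given the parts of $W \setminus \{A,B\}$. Take a shortest one, which has no inner node over $A$ or $B$. By (\ref{eq:pair}) again, it is not active given the parts of $W \setminus (C \cup \{A,B\})$. Thus, it has a collider over some $D \in C$. Its initial subroute up to the first node over $D$ is active given the parts of $W \setminus \{A,D\}$. So, $A$ and $D$ are adjacent in $M_C$. As $D$ has no child in $W$, this means that $A \ra D$ is in $G$. Likewise, $B \ra D$ is in $G$.

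To prove the if part, call $(D,K)$ a \emph{task} of a strong component $C$ if $K$ is a complete set of at most three nodes in $M_C$ and $D \in K \cap C$. We claim that, for any ancestral set $W$, each edge of $(G_W)^m$ is contained in the set $K$ of a task of some $C \subseteq W$. The edge is in $M_C$ for some $C \subseteq W$. Choose $C$ so that $an(C)$ is minimal. Then, the edge is not in $(G_{an(C) \setminus C})^m$. If one of its ends is in $C$, then we are done. Otherwise, both ends are parents of a component $T \subseteq C$. If $C$ contains a directed edge, then $T$ has a parent $D \in C$, which is adjacent to both ends in $M_C$. If not, then the assumption provides a common child $D \in C$. This proves the claim.

Give every node $A$ a part $A^0$ without parents. For each $C$, choose a sequence $D_1, \ldots, D_m$ of nodes in $C$ where consecutive terms are equal or adjacent in $G$. Choose it so that each task $(D,K)$ can be assigned its own index $j$ with $D_{j-1}=D_j=D$, and so that the sequence visits all of $C$ after the last assigned index. Create a new part $t_j$ of $D_j$ for each $j$, with the edges $t_1 \ra \cdots \ra t_m$. If $j$ is assigned to $(D,K)$, then add edges to $t_j$ from $A^0$ for all $A \in K \cap C$, and from all the parts of the nodes in $K \setminus C$. The result $H$ is a DAG. Each $t_j$ and its parents lie over a complete set of $M_C$. So, every separation of $G$ holds in $H$ by Lemma \ref{lem:project}(b).

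Conversely, let $W=an_G(X \cup Y \cup Z)$ and $W'=an_H(\h X \cup \h Y \cup \h Z)$. If $W'$ contains all the parts of some node in $C$, then it contains the node $t_j$ of every task of $C$. Hence, it contains all the parts of the tail of every external edge into $C$. By induction, $W'$ contains the node of every task of every $C \subseteq W$. By the claim, $A^0$ and $B^0$ then have a common child in $W'$ for each edge $A - B$ of $(G_W)^m$. Therefore, any path between $X$ and $Y$ in $(G_W)^m$ that avoids $Z$ gives a path between $\h X$ and $\h Y$ in $(H_{W'})^m$ that avoids $\h Z$.
\end{proof}

In particular, every UG and every directed graph, cyclic or not, is refined by a DAG. So is the UDAG that \citet[Figure 2]{Pena2017} uses to tell UDAGs from LWF CGs. On the other hand, the LWF CG $A \ra C - D \la B$ is not. Note that the strong components with semi-directed cycles impose no condition at all.

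Unlike in Theorem \ref{the:three}, the width cannot be bounded. Let a DAG $H$ refine the complete bipartite UG with $m$ nodes on each side. Each edge of $H^m$ is contained in a set formed by a node and its parents. By Lemma \ref{lem:project}(a), such a set lies over at most one edge of the UG, and all $m^2$ edges must be covered. So, $H$ has at least $m^2$ nodes, and width at least $m/2$.

\section{DISCUSSION}\label{sec:discussion}

We have shown that every UDAG represents the independence model of an LWF CG whose variables are grouped in triples, and that pairs do not suffice. We have also shown that eight states per variable are enough for faithfulness, and we have characterized the UDAGs that result from grouping the variables of a DAG.

These results concern independence models. They do not say that every distribution that is Markov with respect to a UDAG can be generated from a refinement, and it would be useful to know which ones can. We do not claim that eight is the least number of states in Theorem \ref{the:eight}. Finally, we have not tried to make the UDAG in Theorem \ref{the:two} small, and we leave open how to recognize the UDAGs that are refined by an LWF CG of width two.

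\end{document}
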